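# Causal Bandits: The Simple Regret of Every Fixed Design up to a log log Factor, and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore, Lattimore and Reid bounded the simple regret of a causal bandit with $K$ interventions on a general graph by $O(\sqrt{m\log(TK)/T})$. We replace this bound with a trimmed Gaussian width. For every causal model, sampling distribution and horizon, the width equals the minimax simple regret of that design up to a factor $O(\log\log K)$, and the order of this factor is exact. For adaptive strategies we determine the best bound in the original parameters up to universal constants. When $m\ge2$ it is $\min\{1,\sqrt{m\log(eK/m)/T}\}$.

## 1 Introduction

An experimenter who knows how interventions affect the direct causes of an outcome can learn about many interventions from one trial. Lattimore et al. (2016) formalised this as the causal bandit problem. Their algorithm for general graphs draws $T$ interventions from a distribution $\eta$ and compares all $K$ candidates by truncated importance weighting. Their Theorem 3 bounds its simple regret by

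$$O\Big(\sqrt{m(\eta)\log(2TK)/T}\Big),\tag{1}$$

where $m(\eta)$ is the largest second moment of the importance weights. They conjectured that the algorithm is nearly minimax with the optimal $\eta$, proposed the minimiser $\eta^*$ of $m$, and left lower bounds open.

To see what (1) misses, consider a clinic choosing a dosing schedule. Recovery depends in an unknown way on the concentration of a drug, and the distribution of that concentration under each schedule is known. Many schedules are near duplicates, yet all of them count towards $\log K$. Others differ only through concentrations too rare to affect the decision, yet they can make $m$ enormous. How many patients does the clinic need?

**Contributions.** In §3 we define a width $W_T(\eta)$ that is at most a constant times (1), and give an algorithm with regret $O(W_T(\eta))$. Our main result is that, on any model and at any horizon, no rule using the same design improves on this by more than $O(\log\log K)$. We construct models on which this factor is attained.

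In §4 we turn to adaptive strategies. We give lower bounds for every model, and determine the worst-case regret given $m(\eta^*)$, $K$ and $T$ up to constants. In §5 we show that sampling from $\eta^*$ can force constant regret when $O(T^{-1/2})$ is achievable. The conjecture therefore fails for $\eta^*$.

**Related Work.** This model is also studied under the name mediator feedback, mostly for cumulative regret. Dividing those bounds by $T$ gives simple regret bounds. Eldowa et al. (2024) obtain leading term $\sqrt{\mathcal C\log K/T}$, where the chi-squared capacity $\mathcal C$ is at least $m(\eta^*)-1$ by the minimax theorem. Their lower bounds cover three families of models, up to logarithms. Other bounds depend on the number of parent configurations (Lu et al., 2020), the rank of the model (Liu et al., 2024), or the smaller of $K$ and the number of configurations (Drazkowski et al., 2026). None is tight model by model, as §5 shows. Sen et al. (2017) and Shahverdikondori et al. (2025) study gap-dependent identification.

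The closest results for fixed designs are those of Ma et al. (2021) and Maiti et al. (2026). The former determine the minimax error of evaluating a single policy, by balancing truncation against variance. The latter show that Gaussian width, used earlier for design by Katz-Samuels et al. (2020), governs non-adaptive linear bandits. Their lower bound uses an unbounded Gaussian prior. That prior is unavailable here, because rewards are bounded and most parent configurations may never be observed.

Several of our tools are borrowed. The form of the width, an $\ell_1$ term plus a Gaussian term, is that of the Bernoulli theorem of Bednorz and Latała (2014). Estimating each link of a generic chain robustly is due to Bartl and Mendelson (2025). Describing a Gaussian maximum through couplings goes back to Fernique (1976).

Algorithm 2 adapts the partition step of Maiti et al. (2026), who also exploit norm estimation, as our Theorem 3 does. The grouped instance in Theorem 5 follows H. Chen et al. (2023). Theorem 4(b) is an explicit analogue of the $\log K$ characterisation for convex model classes by F. Chen et al. (2024). Our main new arguments are the proof of Theorem 2, which repeatedly runs a strategy on its own posterior means, and the construction for Theorem 3.

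## 2 Problem Setup

Let $\mathcal A$ be a set of $K\ge2$ interventions, none of which acts on the reward $Y\in\{0,1\}$. The parents of $Y$ form a vector $Z$ with values in a finite set $\mathcal Z$. As in (1), the law $P_a$ of $Z$ under each $a\in\mathcal A$ is known. Every finite family $(P_a)$ arises from a causal model, for example from $X\to Z\to Y$ with actions $do(X=a)$.

Put $S=2Y-1$. The unknown is $f(z)=\mathbb E[S\mid Z=z]$, an arbitrary element of $[-1,1]^{\mathcal Z}$. Action $a$ has mean reward $\mu_a=(1+\langle P_a,f\rangle)/2$. In round $t$ the learner chooses $a_t$ and observes $(Z_t,S_t)$. After $T$ rounds it recommends $\hat a$, with simple regret

$$R_T(f)=\max_a\mu_a-\mathbb E_f\,\mu_{\hat a}.$$

The learner may also see the other variables. Their law given $(a_t,Z_t,S_t)$ does not depend on $f$, so we count them as internal randomness.

For a distribution $\eta$ on $\mathcal A$, let $Q=\sum_a\eta_aP_a$ and $\|g\|_Q^2=\sum_zQ(z)g(z)^2$. Then

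$$m(\eta)=\max_a\sum_z\frac{P_a(z)^2}{Q(z)}=1+\max_a\|P_a/Q-1\|_Q^2,$$

understood as infinite if some $P_a$ has mass outside the support of $Q$. Uniform sampling gives $m(\eta^*)\le K$.

Write $\mathcal R_T^*$ for the infimum of $\sup_fR_T(f)$ over all strategies. Write $\mathcal R_T(\eta)$ for the infimum over strategies that draw their actions independently from $\eta$. Operations on vectors are coordinatewise, and $c,C$ are positive universal constants that may change between uses.

## 3 Regret Bounds for Fixed Designs

Importance weighting represents $P_a$ as $Qg_a$. Since rewards are bounded, an approximation in $\ell_1$ suffices. Since only comparisons matter, a common vector $v$ may be subtracted first.

Let $\xi$ have independent standard normal coordinates on the support of $Q$ and vanish elsewhere. For $v,g_a\in\mathbb R^{\mathcal Z}$ set

$$b(v,g)=\max_a\|P_a-v-Qg_a\|_1,\qquad w(g)=\mathbb E\max_a\langle\sqrt Q\,g_a,\xi\rangle .$$

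For real $n>0$, the *trimmed width* is

$$W_n(\eta)=\inf_{v,g}\Big\{b(v,g)+\frac{w(g)}{\sqrt n}\Big\}.$$

It satisfies

$$W_n(\eta)\le\sqrt{\frac{2(m(\eta)-1)\log K}{n}},\qquad W_n(\eta)\le\sqrt\lambda\,W_{\lambda n}(\eta)\quad(\lambda\ge1).\tag{2}$$

For the first inequality take $v=Q$ and $g_a=P_a/Q-1$, and use the usual bound on a Gaussian maximum. The second is immediate.

**The Chained Truncation Algorithm.** Identify functions that agree on the support of $Q$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides subsets $\mathcal N_k\subseteq\{g_a\}$ with $|\mathcal N_0|=1$, $|\mathcal N_k|\le2^{2^k}$ and

$$\max_a\sum_{k\ge0}2^{k/2}\|g_a-\pi_ka\|_Q\le Cw(g),\tag{3}$$

where $\pi_ka$ is a point of $\mathcal N_k$ nearest to $g_a$. We take $\mathcal N_k=\{g_a\}$ as soon as its size permits. The algorithm truncates each link $\Delta_{k,a}=\pi_ka-\pi_{k-1}a$ at its own level.

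> **Algorithm 1.** Input: $T$, $\eta$, $(g_a)$.
>
> 1. Draw $T$ actions independently from $\eta$ and observe $(Z_t,S_t)$.
> 2. Set $h_a=\sum_{k\ge1}\Delta_{k,a}\,\mathbf 1\{|\Delta_{k,a}|\le\|\Delta_{k,a}\|_Q\sqrt{T/2^k}\}$.
> 3. Recommend a maximiser of $\hat s_a=\frac1T\sum_tS_th_a(Z_t)$.

**Theorem 1.** *For all $v,g,f$, Algorithm 1 has $R_T(f)\le b(v,g)+Cw(g)/\sqrt T$. Hence $\mathcal R_T(\eta)\le CW_T(\eta)$.*

For any strategy, let $N_f(z)=\mathbb E_f\sum_t\mathbf 1\{Z_t=z\}$.

**Theorem 2.** *Fix any model, any $\eta$ and any $n>0$. Every strategy with $N_f\le nQ$ for all $f$ satisfies*

$$\sup_fR_T(f)\ge\frac{c\,W_n(\eta)}{\log(2+\min\{\log K,\,n,\,|\mathcal Z|\})}.$$

Sampling from $\eta$ gives $N_f=TQ$. So for every model, design and horizon,

$$\boxed{\ \frac{c\,W_T(\eta)}{\log(2+\log K)}\le\mathcal R_T(\eta)\le C\,W_T(\eta).\ }$$

The denominator cannot be reduced in order.

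**Theorem 3.** *For arbitrarily large $K$ there are a model, a design and a horizon with $W_T(\eta)>0$ and $\mathcal R_T(\eta)\le CW_T(\eta)/\log\log K$.*

The proofs are in Sections 7, 8 and 9.

**Choosing the Design.** A non-adaptive schedule, deterministic or random, has $N_f=TQ$ when $\eta$ is its vector of expected action frequencies. Minimising $W_T(\eta)$ and running Algorithm 1 is therefore within $O(\log\log K)$ of the best non-adaptive strategy.

**Remark.** The proof of Theorem 1 does not use that $Q$ is a mixture of the candidates. Given $T$ samples with $Z_t\sim Q$, Algorithm 1 with weights $P/Q-1$ can select from any finite family $B$ of distributions supported within the support of $Q$. Its expected regret against the best member is at most

$$C\max_{P\in B}\|P/Q-1\|_Q\sqrt{\log|B|/T}.\tag{4}$$

## 4 Regret Bounds for Adaptive Strategies

The width also limits what adaptive sampling can achieve on a given model.

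**Theorem 4.** *For every model and horizon:*

*(a) If $P_a\le\kappa Q$ for all $a$, then $\mathcal R_T^*\ge cW_T(\eta)/(\sqrt\kappa\log(2+\log K))$.*

*(b) Without any assumption, $\mathcal R_T^*\ge c\inf_\eta W_{2T\log K}(\eta)$.*

Adaptivity also improves the logarithm in (2). The next algorithm uses a fixed design only to prepare a shortlist. It then runs MOSS, whose expected cumulative regret on $s$ arms with rewards in $[0,1]$ over $n$ rounds is at most $C\sqrt{sn}$ (Audibert and Bubeck, 2009).

> **Algorithm 2.** Input: $T$, $\eta$, and $m\in[m(\eta),K]$.
>
> 1. Partition $\mathcal A$ into at most $\lceil m\rceil$ blocks of size at most $\lceil K/m\rceil$.
> 2. Sample from $\eta$ for $\lceil T/2\rceil$ rounds. On these shared data, select one action per block using Algorithm 1 with $g_a=P_a/Q-1$.
> 3. Run MOSS on the selected actions for the remaining rounds. Recommend its play in a uniformly random one of those rounds.

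**Theorem 5.** *Let $K\ge2$, $T\ge1$ and $1\le m\le K$. The supremum of $\mathcal R_T^*$ over models with at most $K$ actions and $m(\eta^*)\le m$ is, up to universal constants,*

$$\sqrt{(m-1)\min\Big\{\frac1m,\ \frac{\log(eK/m)}T\Big\}}.$$

The proofs are in Sections 8 and 10. Since $m\log(eK/m)\le K$, this rate never exceeds the classical rate $\sqrt{K/T}$, whereas (1) can.

## 5 Examples

**Near Duplicates.** Let $\mathcal Z$ be a cycle of even length $K$, let the $P_a$ be uniform on its $K$ half-cycles, and let $\eta$ be uniform. Then $m(\eta)=2$. For $g_a=P_a/Q$, Doob's inequality for the partial sums of $\xi$ gives $w(g)\le C$. The regret is thus $O(T^{-1/2})$ for all $K$.

**Positive Tables.** Take any graph, with the empty intervention and single-variable interventions as actions. Suppose every conditional probability of every manipulable variable is at least $p$. The truncated factorisation gives $P_a\le P_{do()}/p$. For constant $p$, Theorems 1 and 4(a) determine the fully adaptive minimax regret within $O(\log\log K)$.

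**Rare Outcomes.** Minimising $m$ can spend the whole budget on events that do not matter.

**Proposition 6.** *For each $T\ge2$ there is a model with $2T^2+1$ actions in which $\mathcal R_T(\eta^*)\ge1/8$ but $\inf_\eta W_T(\eta)\le C/\sqrt T$.*

*Proof.* Let $d=2T^2$, $\gamma=1/T$ and $\mathcal Z=\{\star,0,1,\dots,d\}$. Set $P_\star=\delta_\star$ and $P_i=(1-\gamma)\delta_0+\gamma\delta_i$ for $1\le i\le d$.

In the maximum defining $m(\eta)$, action $\star$ contributes $1/\eta_\star$ and action $i$ contributes at least $\gamma/\eta_i$. Hence $m(\eta)\ge\gamma d=2T$ for all $\eta$. At a minimiser, action $\star$ attains the maximum, since otherwise slightly scaling up all other weights would lower it. Thus $\eta^*_\star\le1/(2T)$.

With probability at least $1/2$, action $\star$ is never played. The functions $f=\pm\delta_\star$ are then indistinguishable, and every recommendation has regret $1/2$ under one of them. This proves the first claim.

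For the second, take $\eta_\star=1/2$, $v=0$, $Qg_\star=\delta_\star$ and $Qg_i=\delta_0$. Then $b(v,g)=2/T$, and $w(g)\le C$ because $Q(\star),Q(0)\ge1/4$. ∎

Here $m(\eta^*)$, the capacity, the rank, $K$ and $|\mathcal Z|$ are all at least $T$. The bounds of §1 in these parameters are therefore vacuous.

## 6 Discussion & Future Work

The trimmed width describes the value of a fixed design more closely than a second moment does. Theorem 3 shows that its remaining error is real: on some models, quadratic statistics help to locate good interventions.

**Adaptive Sampling on a Given Model.** We do not determine $\mathcal R_T^*$ within $\log\log K$ for every model. Without bounded likelihood ratios, Theorems 1 and 4(b) leave a factor $O(\sqrt{\log K})$. Theorem 5 is tight for the worst model with given parameters.

**Computation.** For fixed $\eta$, the width is a convex minimisation over $(v,g)$. We give no efficient method for also optimising $\eta$, or for exploiting a compact description of $\mathcal Z$.

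**Unknown Distributions.** Like (1), our upper bounds require the laws $P_a$. The lower bounds remain valid when these laws are unknown.

## References

- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180.
- Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
- Chen, H., He, Y. and Zhang, C. (2023). On interpolating experts and multi-armed bandits. arXiv:2307.07264.
- Drazkowski, H., Lee, W.-C., Orabona, F. and Seldin, Y. (2026). Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M. and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
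- Fernique, X. (1976). Évaluations de processus gaussiens composés. *Probability in Banach Spaces*.
- Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound. *NeurIPS*.
- Lattimore, F., Lattimore, T. and Reid, M. D. (2016). Causal bandits: Learning good interventions via causal inference. arXiv:1606.03203.
- Liu, Z., Attias, I. and Roy, D. M. (2024). Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*.
- Lu, Y., Meisami, A., Tewari, A. and Yan, Z. (2020). Regret analysis of bandit problems with causal background knowledge. *UAI*.
- Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
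- Sen, R., Shanmugam, K., Dimakis, A. and Shakkottai, S. (2017). Identifying best interventions through online importance sampling. *ICML*.
- Shahverdikondori, M., Abouei, A. M., Rezaeimoghadam, A. and Kiyavash, N. (2025). Pure exploration beyond reward feedback: The role of post-action context. arXiv:2502.03061.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

## 7 Proof of Theorem 1

Fix a link $\Delta$ of level $k$ with $\sigma=\|\Delta\|_Q>0$. Let $\tilde\Delta$ be its truncation at $\tau=\sigma\sqrt{T/2^k}$. The mean of $S\tilde\Delta(Z)$ differs from $\langle Q\Delta,f\rangle$ by at most

$$\mathbb E_Q\big[|\Delta|\mathbf 1\{|\Delta|>\tau\}\big]\le\sigma^2/\tau=\sigma\sqrt{2^k/T}.$$

This variable has variance at most $\sigma^2$ and lies within $2\tau$ of its mean. By Bernstein's inequality, for $u\ge3$, with probability at least $1-2e^{-u2^k}$,

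$$\Big|\frac1T\sum_tS_t\tilde\Delta(Z_t)-\langle Q\Delta,f\rangle\Big|\le\Big(1+\sqrt{2u}+\frac{4u}3\Big)\sigma\sqrt{\frac{2^k}T}\le4u\sigma\sqrt{\frac{2^k}T}.$$

Level $k$ has at most $|\mathcal N_k||\mathcal N_{k-1}|\le e^{2\cdot2^k}$ distinct links. So the bound holds for all links at once, except with probability at most

$$\sum_{k\ge1}2e^{-(u-2)2^k}\le3e^{-2(u-2)}.$$

Write $\mathcal N_0=\{g^\circ\}$. The links of $a$ sum to $g_a-g^\circ$. By (3) and the triangle inequality, $\sum_k2^{k/2}\|\Delta_{k,a}\|_Q\le Cw(g)$. Summing over links and integrating the tail in $u$ gives

$$\mathbb E D\le Cw(g)/\sqrt T,\qquad D:=\max_a|\hat s_a-\langle Q(g_a-g^\circ),f\rangle|.$$

For every $a$, the number $\hat s_a+\langle v+Qg^\circ,f\rangle$ is within $b(v,g)+D$ of $\langle P_a,f\rangle$. The added term does not depend on $a$, so

$$\max_a\langle P_a-P_{\hat a},f\rangle\le2b(v,g)+2D.$$

Halve and take expectations. ∎

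## 8 Proofs of Theorems 2 and 4

Fix a strategy and let $R=\sup_fR_T(f)$. Let $\mathbb P_f$ be the law of its history and recommendation. The divergence $\mathrm{KL}(\mathrm{Ber}(\frac{1+x}2)\|\mathrm{Ber}(\frac12))$ is at most $x^2$, and so is the reverse divergence when $|x|\le1/2$. The chain rule therefore gives, for $\|f\|_\infty\le1/2$,

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\langle N_f,f^2\rangle,\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\le\langle N_0,f^2\rangle.\tag{5}$$

We need three lemmas.

**Lemma 7.** *Suppose $N_0\le nQ$. Let $A$ be a random action and $F$ a random element of $[-1,1]^{\mathcal Z}$, with $\mathbb EF=0$ and $n\mathbb E\|F\|_Q^2\le1$. Then $\mathbb E\langle P_A,F\rangle\le128R$.*

*Proof.* Put $\mathrm{osc}(f)=\max_{a,a'}\langle P_a-P_{a'},f\rangle$. For $f\in[-1,1]^{\mathcal Z}$ let $f'=f/(2+2\sqrt n\|f\|_Q)$. By (5) and Pinsker's inequality, both $\mathbb P_{f'}$ and $\mathbb P_{-f'}$ are within $\sqrt{1/8}<3/8$ of $\mathbb P_0$ in total variation.

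Consider the midpoint of the range of $a\mapsto\langle P_a,f'\rangle$. Under $\mathbb P_0$, the recommendation lies weakly on one particular side of it with probability at least $1/2$. Under one of $\pm f'$, this event costs regret at least $\mathrm{osc}(f')/4$, and it has probability at least $1/8$. Hence $\mathrm{osc}(f')\le32R$, that is,

$$\mathrm{osc}(f)\le64R(1+\sqrt n\|f\|_Q).$$

For any fixed action $a$, it follows that $\mathbb E\langle P_A,F\rangle=\mathbb E\langle P_A-P_a,F\rangle\le\mathbb E\,\mathrm{osc}(F)\le128R$. ∎

**Lemma 8.** *For every $n>0$ there are a random action $A$, jointly distributed with $\xi$, and a function $F$ of $A$ such that $\mathbb E\langle P_A,F\rangle=W_n(\eta)/2$ and*

$$\|F\|_\infty\le1,\qquad\mathbb EF=0,\qquad\sqrt{nQ}\,F=\mathbb E[\xi\mid A].\tag{6}$$

*Proof.* Let $\Phi$ be the set of families $(\phi_a)$ with $\sum_a\|\phi_a\|_\infty\le1$. Let $\Gamma$ be the set of families $\zeta_a=\mathbb E[\xi\,p_a(\xi)]$, where $p$ is a measurable map into the distributions on $\mathcal A$. Both sets are convex and compact. For $\Gamma$ this holds because the maps $p$ form a weakly compact convex subset of $L^2$. Now

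$$b(v,g)+\frac{w(g)}{\sqrt n}=\max_{\phi\in\Phi,\,\zeta\in\Gamma}\sum_a\Big(\langle P_a-v-Qg_a,\phi_a\rangle+\frac{\langle\sqrt Qg_a,\zeta_a\rangle}{\sqrt n}\Big).$$

The sum is affine in $(v,g)$ and linear in $(\phi,\zeta)$. Sion's minimax theorem allows us to take the infimum over $(v,g)$ inside the maximum. That infimum is $-\infty$ unless

$$\sum_a\phi_a=0\qquad\text{and}\qquad\zeta_a=\sqrt{nQ}\,\phi_a\ \text{ for all }a.$$

So some pair satisfying these constraints has $\sum_a\langle P_a,\phi_a\rangle=W_n(\eta)$.

Let $p$ represent this $\zeta$, and choose a distribution $\nu$ with $\nu_a\ge\|\phi_a\|_\infty$. Define $A$ by

$$\mathbb P(A=a\mid\xi)=\tfrac12\big(p_a(\xi)+\nu_a\big),$$

and set $F=\phi_a/(2\mathbb P(A=a))$ on $\{A=a\}$. Actions of probability zero have $\phi_a=0$. Since $2\mathbb P(A=a)\ge\nu_a$, we have $\|F\|_\infty\le1$. The other claims follow from $\mathbb E[F\mathbf 1_{A=a}]=\phi_a/2$ and $\mathbb E[\xi\mathbf 1_{A=a}]=\zeta_a/2$. ∎

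**Lemma 9.** *If (6) holds, then $n\mathbb E\|F\|_Q^2\le2I(\xi;A)\le2\log K$, where $I$ is mutual information.*

*Proof.* Let $y=\mathbb E[\xi\mid A=a]$. Apply the variational formula for relative entropy with test function $\langle y,\xi\rangle$. It shows that the law of $\xi$ given $A=a$ has divergence at least $\|y\|_2^2/2$ from the law of $\xi$. Average over $a$. The second inequality holds because $A$ takes at most $K$ values. ∎

*Proof of Theorem 2.* Let $(A_0,F_0)$ come from Lemma 8. Given $(A_j,F_j)$, run the strategy with fresh randomness on the reward function $F_j/2$. Let $A_{j+1}$ be its recommendation, and put

$$F_{j+1}=\mathbb E[F_j\mid A_{j+1}].$$

Each $F_j$ is a function of $A_j$, so $\xi\to A_0\to A_1\to\cdots$ is a Markov chain. In particular $\mathbb E[\xi\mid A_{j+1}]=\mathbb E[\mathbb E[\xi\mid A_j]\mid A_{j+1}]$. By induction, every pair $(A_j,F_j)$ satisfies (6). Define its energy and value by

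$$\rho_j=n\mathbb E\|F_j\|_Q^2,\qquad V_j=\mathbb E\langle P_{A_j},F_j\rangle.$$

Each step halves the energy:

$$\rho_{j+1}\le2I(\xi;A_{j+1})\le2I(A_j;A_{j+1})\le2\,\mathbb E\,\mathrm{KL}(\mathbb P_{F_j/2}\|\mathbb P_0)\le\rho_j/2.$$

The first inequality is Lemma 9 and the second is data processing. For the third, mutual information is at most the average divergence from any fixed reference law. We use the law of the recommendation under $\mathbb P_0$ and apply data processing again. The fourth uses (5) and $N_f\le nQ$.

Each step loses little value. On $F_j/2$, action $a$ has mean reward $1/2+\langle P_a,F_j\rangle/4$. The regret guarantee gives

$$V_{j+1}=\mathbb E\langle P_{A_{j+1}},F_j\rangle\ge\mathbb E\max_a\langle P_a,F_j\rangle-4R\ge V_j-4R.$$

Take $J=\lceil\log_2(1+\rho_0)\rceil$. Then $\rho_J\le1$, so Lemma 7 gives $V_J\le128R$. Consequently

$$W_n(\eta)=2V_0\le(8J+256)R.$$

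Finally, $\rho_0\le2\log K$ by Lemma 9, $\rho_0\le n$ by boundedness, and $\rho_0\le\mathbb E\|\xi\|_2^2\le|\mathcal Z|$ by Jensen's inequality. ∎

*Proof of Theorem 4.* In (a), every strategy has $N_f\le\kappa TQ$. Apply Theorem 2 with $n=\kappa T$, and then (2).

For (b), let $\eta$ be the strategy's expected action frequencies under $f=0$, so that $N_0=TQ$. Apply Lemma 8 with $n=2T\log K$. Lemma 9 gives $T\mathbb E\|F\|_Q^2\le1$. Lemma 7, with $T$ in place of $n$, gives $W_{2T\log K}(\eta)\le256R$. ∎

## 9 Proof of Theorem 3

The actions will be the leaves of a tree of depth $L$. Every level adds the same amount to the width. However, any substantial signal at a deep level narrows its ancestors down to a short list, so a learner loses only a constant number of levels.

**The tree.** Fix $L\ge1$. Put $r_l=L\,2^{10l}$, $r=\sum_{l=1}^Lr_l$ and $T=3r$. A node of depth $k$ is a sequence $u=(\theta_1,\dots,\theta_k)$ with $\theta_l\in\{\pm1\}^{r_l}$. Write $u^{(j)}$ for its ancestor of depth $j$. There are at most $e^{r_k}$ nodes of depth $k\ge1$. The actions are the nodes of depth $L$, so $K=2^r$ and $\log\log K\le CL$.

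A *cell* is a pair $(l,i)$ with $1\le l\le L$ and $1\le i\le r_l$. Each cell assigns a label in $[4]=\{1,2,3,4\}$ to every non-root node. For $u$ of depth $k$, its *address* $\alpha_{l,i}(u)$ lists the labels of $u^{(1)},\dots,u^{(\min\{k,l-1\})}$.

Call $(l,j)$ *valid* if $j\ge1$ and $2j<l\le L$. The labels can be chosen with the following property.

> (∗) For valid $(l,j)$, two nodes of depth $l-j$ with different ancestors at depth $l-2j$ have equal addresses in at most $2\cdot4^{-j}r_l$ cells of level $l$.

Indeed, with independent uniform labels, the addresses agree with probability at most $4^{-j}$, independently over cells. By Hoeffding's inequality a given pair violates (∗) with probability at most $\exp(-2\cdot16^{-j}r_l)\le e^{-128r_{l-j}}$. The union bound over pairs and over $(l,j)$ is at most $L^2e^{-126L}<1$.

**The model.** Outcomes are triples $z=(l,i,x)$, where $(l,i)$ is a cell and $x$ is a sign vector indexed by $[4]^{l-1}$. Under $Q$ the cell is uniform, and $x$ is uniform given the cell. For $u=(\theta_1,\dots,\theta_k)$ define

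$$g_u(l,i,x)=\mathbf 1\{l\le k\}\,\frac{\theta_{l,i}\,x_{\alpha_{l,i}(u)}}{r_l},\qquad P_u=Q(1+g_u).$$

These are probability distributions. Addresses at level $l$ depend only on $\theta_1,\dots,\theta_{l-1}$, so $P_u$ is the average of $P_a$ over the actions below $u$. In particular, the uniform design $\eta$ has mixture $Q$. Also

$$\|g_u\|_Q^2\le\frac1r\sum_l\frac1{r_l}\le\frac1{rL}.\tag{7}$$

**The width is at least $cL/r$.** The vectors $\psi_{l,i,s}(z)=\sqrt{rQ(z)}\,x_s$ on cell $(l,i)$, extended by zero, are orthonormal. Construct a random action $A$ level by level, with

$$\theta_{l,i}=\operatorname{sign}\langle\xi,\psi_{l,i,\alpha_{l,i}(A)}\rangle.$$

Conditioning on $A=a$ fixes the signs of exactly these $r$ independent Gaussians. Hence $F=\mathbb E[\xi\mid A]/\sqrt{TQ}$ is given by

$$F(l,i,x)=\sqrt{2/(3\pi)}\;\theta_{l,i}\,x_{\alpha_{l,i}(A)}.$$

It satisfies (6) with $n=T$. For any $(v,g')$,

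$$\sqrt{\frac2{3\pi}}\,\frac Lr=\mathbb E\langle P_A,F\rangle=\mathbb E\langle P_A-v-Qg'_A,F\rangle+\frac{\mathbb E\langle\sqrt Qg'_A,\xi\rangle}{\sqrt T}\le b(v,g')+\frac{w(g')}{\sqrt T}.$$

It remains to give a rule with regret at most $C/r$.

**Estimating energies.** Fix $f$ and put $\beta_{l,i}(s)=\mathbb E_x[f(l,i,x)x_s]$, with $x$ uniform. Bessel's inequality gives $\sum_s\beta_{l,i}(s)^2\le1$. For $u$ of depth $k$,

$$r\langle P_u-Q,f\rangle=\sum_{l\le k}y_l(u),\qquad y_l(u)=\frac1{r_l}\sum_i\theta_{l,i}\,\beta_{l,i}(\alpha_{l,i}(u)).$$

For $l>k$ define

$$M_l(u)=\frac1{r_l}\sum_i\ \sum_{s\text{ extending }\alpha_{l,i}(u)}\beta_{l,i}(s)^2.$$

By Cauchy–Schwarz, $y_l(a)^2\le M_l(u)\le1$ for every action $a$ below $u$.

The rule draws $\tau\sim\mathrm{Poisson}(r)$. If $\tau>2r$, which has probability at most $1/r$, it recommends arbitrarily. Otherwise it estimates the energies from the first $\tau$ observations. For the analysis, extend the sample indefinitely, so that the cells receive independent $\mathrm{Poisson}(1)$ numbers of observations.

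A cell has at least two observations with probability $p=1-2/e>1/4$. In that case call the first two $(x,S)$ and $(x',S')$. For valid $(l,j)$ and $u$ of depth $l-j$, let $\hat M_l(u)$ be the average over $i$ of

$$p^{-1}SS'\sum_{s\text{ extending }\alpha_{l,i}(u)}x_sx'_s,$$

where cells with fewer than two observations contribute zero. This estimator is unbiased. Its terms are independent and bounded in absolute value by $4^j$. Hoeffding's inequality gives

$$\mathbb P\big(|\hat M_l(u)-M_l(u)|>2^{-j}\big)\le2\exp(-64^{-j}r_l/2)\le2e^{-8r_{l-j}}.$$

Let $E$ be the event that $\tau\le2r$ and none of these deviations occurs. It is independent of the last $r$ observations, and $\mathbb P(E^c)\le1/r+2L^2e^{-7L}\le2/L$.

**The shortlist.** Start with a set $H$ containing only the root. For each valid $(l,j)$ and each $u$ of depth $l-j$ with $\hat M_l(u)\ge4\cdot2^{-j}$, add $u^{(l-2j)}$ to $H$. Suppose $E$ holds.

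First, $H$ is small. Fix $(l,j)$ and give each pair $(i,s)$ mass $\beta_{l,i}(s)^2/r_l$. The total mass is at most one, and each cell has mass at most $1/r_l$. A node passing the test covers mass $M_l(u)\ge3\cdot2^{-j}$. By (∗), two such nodes with different ancestors at depth $l-2j$ overlap in mass at most $2\cdot4^{-j}$. If there were $2^j$ distinct ancestors, the Bonferroni inequality would give total mass at least

$$3-\binom{2^j}2\cdot2\cdot4^{-j}\ge2,$$

a contradiction. Hence $|H|\le1+L^22^L$.

Second, $H$ contains a good node. Let $a$ be optimal and let $k$ be maximal with $a^{(k)}\in H$. For $l>k$ put $j=\lfloor(l-k-1)/2\rfloor$. If $j\ge1$, then $(l,j)$ is valid and $l-2j>k$, so $a^{(l-j)}$ failed the test. Thus $y_l(a)^2\le5\cdot2^{-j}$, which also holds when $j=0$. It follows that

$$r\langle P_a-P_{a^{(k)}},f\rangle\le2\sqrt5\sum_{j\ge0}2^{-j/2}\le16.$$

**The recommendation.** Use the last $r$ observations to select from $(P_u)_{u\in H}$ by Algorithm 1. Recommend a uniformly random action below the selected node. By (4) and (7), the expected regret given $E$ is at most

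$$\frac8r+C\sqrt{\frac{\log|H|}{r^2L}}\le\frac Cr.$$

Every action has regret at most $L/r$, so $E^c$ contributes at most $2/r$. Therefore $\mathcal R_T(\eta)\le C/r\le CW_T(\eta)/L$. ∎

## 10 Proof of Theorem 5

**Upper bound.** Take $\eta=\eta^*$. By Cauchy–Schwarz, $\|P_a-Q\|_1\le\sqrt{m-1}$. Every action therefore has regret at most

$$\min\{1,\sqrt{m-1}\}\le\sqrt{2(m-1)/m}.$$

This gives the first term of the minimum and settles the case $T\le8m$. For $m\le2$, the second term follows from Theorem 1 and (2).

For $m>2$ and $T>8m$, run Algorithm 2. By (4), the action selected from a block containing an optimal action has expected regret at most $C\sqrt{m\log(2K/m)/T}$. Conditionally on the shortlist, MOSS loses at most $C\sqrt{m/T}$ against its best member. Add the two bounds and use $m\le2(m-1)$.

**Lower bound.** Fix integers $k\ge2$ and $d\ge1$. The parents of $Y$ are independent and uniform, with $G\in[k]$ and $X_1,\dots,X_d\in\{\pm1\}$. Action $(j,i)$ is $do(G=j,X_i=1)$, and it belongs to group $j$. For uniform $\eta$,

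$$P_{j,i}(j,x)=2^{-d}(1+x_i),\qquad\frac1d\sum_iP_{j,i}(j,x)^2=2k\,2^{-d}Q(j,x).$$

Symmetry in $i$ then gives $m(\eta)\le2k$.

Consider the reward functions

$$f_{j,i}(j',x)=\varepsilon\mathbf 1\{j'=j\}\,x_i,\qquad\varepsilon^2=\min\Big\{1,\frac{k\log(1+d/16)}{8T}\Big\}.$$

Under $f_{j,i}$, every action except $(j,i)$ has regret $\varepsilon/2$.

Observations can be generated from one tape of independent vectors $U\in\{\pm1\}^d$ per group. When $(j',i')$ is played, read the next $U$ on tape $j'$ and return $S=U_{i'}$ and $X=SU$. Uniform tapes produce $f=0$. Giving the entries of tape $j$ the law $2^{-d}(1+\varepsilon u_i)$ produces $f_{j,i}$, since $(x,s)$ with $x_{i'}=1$ then has probability $2^{-d}(1+\varepsilon sx_i)$.

Let $t_0=\lfloor8T/k\rfloor$. Let $E_j$ be the event that group $j$ is played at most $t_0$ times and the recommendation lies outside it. At most $k/8+1\le5k/8$ of these events fail in any run. Hence some $j$ has $\mathbb P_0(E_j)\ge3/8$.

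This event depends on tape $j$ only through its first $t_0$ entries. Under the uniform mixture of $f_{j,1},\dots,f_{j,d}$, their likelihood ratio against the uniform law is $d^{-1}\sum_i\prod_{t\le t_0}(1+\varepsilon U_{t,i})$. Its variance under the uniform law is

$$\frac{(1+\varepsilon^2)^{t_0}-1}d\le\frac1{16}.$$

The total variation distance is therefore at most $1/8$. So some $i$ has $\mathbb P_{f_{j,i}}(E_j)\ge1/4$, which proves $\mathcal R_T^*\ge\varepsilon/8$.

If $m\ge4$, take $k=\lfloor m/2\rfloor$ and $d=\lfloor K/k\rfloor$. Then $2k\le m\le4k$ and $\log(1+d/16)\ge c\log(eK/m)$, which gives the claim.

If $m<4$, take $k=2$ and $d=\lfloor K/2\rfloor$. Replace each $P_a$ by $(1-\gamma)Q+\gamma P_a$, where $\gamma^2=(m-1)/3$. The new model has $m(\eta)\le1+3\gamma^2=m$, and all its gaps are multiplied by $\gamma$. Each new action can be simulated by one randomised play in the old model. Its minimax regret is therefore at least $\gamma\varepsilon/8$, which has the required order. ∎
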